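# Worst-Case Optimality of Simulated Tempering on Mixtures of Smooth, Strongly Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Woodard, Schmidler and Huber showed that tempering mixes slowly when the target has a peak of low *persistence*. They suspected that narrow peaks at unknown locations make sampling NP-complete, so that tempering fails exactly when every other method would. We prove a sharp worst-case form of this statement, and show how it can fail for individual targets.

Consider mixtures on $\mathbb R^M$ whose components have negative log-densities with Hessians between $I$ and a matrix $B$. Up to a factor of order the number of components, the smallest persistence in this class is $1/\Lambda$, where $\Lambda=(\det B)^{1/2}$. If the modes may be polynomially far apart, every sampler needs at least of order $\Lambda$ evaluations of the density, even with exact derivatives of all orders. Simulated tempering needs at most $\Lambda$ times a polynomial in $M$, $\|B\|$, the number of components, and the logarithms of the remaining parameters.

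For $B=\kappa I$ with any fixed $\kappa>1$, sampling is NP-hard under randomized reductions when the density is given by a program. Under the randomized strong exponential time hypothesis, the exponent of tempering is then asymptotically optimal as $\kappa\to\infty$.

We also find the exact exponential rate of the query complexity for individual targets on a ball, when the log-density is $M$ times a fixed continuous function of the norm and of finitely many coordinates in an unknown frame. For two normal peaks this gives a threshold between NP-hardness and $M+1$ evaluations. Tempering is torpidly mixing on both sides of it.

**Key words:** Markov chain, simulated tempering, spectral gap, query complexity, NP-hardness.

**AMS Subject Classification:** Primary 65C40; Secondary 60J22, 68Q17.

## 1 Introduction

Parallel and simulated tempering [6; 12] sample from a multimodal density $\pi$ by moving among the flattened densities $\pi_\beta\propto\pi^\beta$. Woodard et al. [17] identified an obstruction to both methods. A tall, narrow peak can have substantial probability under $\pi$ and exponentially small probability under $\pi_\beta$. The ratio of the two probabilities is the *persistence* of the peak, and low persistence causes torpid mixing for every choice of temperatures.

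That paper ends by asking whether the fault lies with tempering or with the problem. Its authors suspect that sampling is NP-complete when very narrow peaks sit at unknown locations, and that tempering then fails only where all methods fail.

Partial answers are known. Ge et al. [5] showed that simulated tempering takes polynomial time on mixtures of translates of one smooth, strongly log-concave density. They also showed that every algorithm needs exponentially many queries on a perturbed mixture of two normals with variance ratio 2. He and Zhang [8] determined the query complexity for smooth potentials with bounded second moment, up to a constant factor in the exponent. Vacher et al. [14] sample general normal mixtures with polynomially many queries in fixed dimension. A sharp exponent for a different problem, tilting a single normal density, is obtained in [18].

For tempering itself, the spectral gap bounds of [16] and [10] contain a quantity related to persistence, raised to a power that grows with the number of modes or of temperatures. Rudzis [13] obtains rapid mixing for two isotropic normal peaks of comparable height, using a family of densities adapted to the line through the means. None of these results identifies persistence as the cost of the sampling problem.

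Here we make that identification for mixtures of smooth, strongly log-concave densities whose shapes may differ. Provided the modes may be polynomially far apart, the worst-case cost of the best sampler is the reciprocal of the smallest persistence in the class, up to polynomial *factors*. Ordinary simulated tempering attains this cost (Theorem 3.2). We also prove the suspected hardness, under randomized reductions, for every fixed curvature ratio greater than one (Theorem 3.3).

For an individual target, tempering need not be optimal. Theorem 3.4 gives the quantity that replaces persistence for targets on a ball that are determined by the norm and by finitely many hidden coordinates. In Section 4.1 we evaluate it for two normal peaks with unequal variances.

Several ingredients are borrowed. Comparing a run of the sampler with its run on a target that has no hidden peak is standard [5; 8; 18]. Decomposing the tempering chain over mixture components follows [5; 11]. Using list decoding to turn a query bound into NP-hardness is due to Dobzinski and Vondrák [4]. Discovering hidden directions in stages resembles the leap structure of [1]. To our knowledge the new ingredients are the placement of the peak by deconvolving *tempered* densities, the entropy comparison that bounds persistence, and the formula and algorithm of Theorem 3.4.

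## 2 Preliminaries

We write $|z|$ for the Euclidean norm, $|z|_B^2=z^TBz$, and $\preceq$ for the positive semidefinite order. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1 Samplers

Let $\pi\propto F$ be a density on a space $\mathscr X$. A *sampler* is a randomized algorithm that evaluates $F$ at adaptively chosen points, called *queries*, and returns a point of $\mathscr X$. Its *error* is the total variation distance between the law of the output and $\pi$. In query lower bounds, all other computation is free.

For computational hardness we use a second model. A target on $\mathbb R^M$ is *given by a program* if the sampler receives the text of a polynomial-time program that, on input of a rational $z$ and a precision $b$, returns $\ln F(z)$ to within $2^{-b}$. Here we require only that the output can be coupled with a draw from $\pi$ so that the two are within distance 1 with probability at least $3/4$. Polynomial factors are measured in $M$ and the length of the program.

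The *randomized strong exponential time hypothesis* (see [9]) implies that, for every $\delta>0$, no randomized algorithm decides satisfiability of CNF formulas in $n$ variables in time $2^{(1-\delta)n}$ times a polynomial.

### 2.2 Simulated Tempering

For a kernel $P$ reversible with respect to $\mu$, let

$$\mathscr E_P(g)=\tfrac12\iint (g(x)-g(y))^2\mu(dx)P(x,dy),\qquad \mathbf{Gap}(P)=\inf_g \frac{\mathscr E_P(g)}{\mathrm{Var}_\mu(g)}.$$

If $P$ is nonnegative definite, each step contracts the $L_2$ distance to stationarity by a factor $1-\mathbf{Gap}(P)$.

Let $Z(\beta)=\int F^\beta$ and $\pi_\beta=F^\beta/Z(\beta)$, and fix $\beta_0<\dots<\beta_N=1$. As in [17], the simulated tempering kernel on pairs $(z,k)$ is $P_{st}=Q'T'Q'$. The kernel $T'$ updates $z$ by a Metropolis kernel for $\pi_{\beta_k}$. The kernel $Q'$ is a Metropolis update of $k$, which proposes either a uniformly chosen level (**ST1**) or an adjacent level (**ST2**). Both have an added holding probability of $1/2$, so $P_{st}$ is nonnegative definite.

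When the constants $Z(\beta_k)$ are replaced by estimates, the stationary density becomes $\pi_{st}(z,k)=\omega_k\pi_{\beta_k}(z)$ for some level weights $\omega_k$. We call the chain *balanced* if $1/4\le (N+1)\omega_k\le4$ for all $k$. This includes the case of exact constants.

### 2.3 Mixtures and Persistence

Fix a matrix $B\succeq I$, and put

$$\kappa=\|B\|,\qquad \Lambda=(\det B)^{1/2}.$$

For $R\ge1$, let $\mathscr C(B,J,R,w)$ be the class of mixtures $\pi=\sum_j w_jp_j$ of at most $J$ probability densities on $\mathbb R^M$ with the following properties. Each weight satisfies $w_j\ge w$, each $p_j$ has its mode in $\{|z|\le R\}$, and each $\ln p_j$ is twice continuously differentiable with

$$I\preceq-\nabla^2\ln p_j(z)\preceq B\qquad\forall z.$$

Any other positive definite lower bound reduces to $I$ by a linear change of variables. The sampler knows $B,J,R,w$ and nothing else about the components.

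The weight of component $j$ at inverse temperature $\beta$ is

$$W_j(\beta)=\frac{\int (w_jp_j)^\beta}{\sum_i\int (w_ip_i)^\beta}.$$

We call $W_j(\beta)/W_j(1)$ its *persistence*. This is the analogue, for a component, of the ratio $\pi_\beta[A]/\pi[A]$ used in [17] for a set $A$.

Lemma A.2 shows that the persistence is at least $1/(J\Lambda)$ throughout the class. In an equal mixture of normals with covariances $I$ and $B^{-1}$, the persistence of the second component tends to $2/(1+\Lambda)$ as $\beta\to0$.

## 3 Bounds on the Cost of Sampling

We begin with a bound that holds on any state space. Let $f>0$ be a fixed *background*, and let $f_\theta\ge0$ be a *peak* depending on a random parameter $\theta$ that the sampler does not know. For $\tau>0$, the peak is *visible* on the set $A_\theta=\{z:f_\theta(z)\ge\tau f(z)\}$.

**Theorem 3.1.** *Let $F_\theta$ be targets with $F_\theta=f$ outside $A_\theta$. Suppose that for some $\beta>0$ and some $\gamma$,*

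$$E_\theta\, f_\theta(z)^\beta\le\gamma f(z)^\beta\qquad\forall z. \tag{1}$$

*Then a sampler making at most $q$ queries to $F_\theta$ returns a point of $A_\theta$ with probability at most $(q+1)\gamma\tau^{-\beta}$. If $\mathscr X=\mathbb R^M$ and each $A_\theta$ is closed, this remains true when queries also return derivatives of all orders.*

*Proof.* Run the sampler on $f$, using the same random bits. Its queries and its output form at most $q+1$ points that are independent of $\theta$. If none lies in $A_\theta$, then the run on $F_\theta$ is identical, and its output is not in $A_\theta$. By Markov's inequality and (1), each fixed $z$ lies in $A_\theta$ with probability at most $\gamma\tau^{-\beta}$. □

The useful case is that in which the normalized tempered background is the average of the normalized tempered peaks, and $\int f_\theta^\beta$ does not depend on $\theta$. Then (1) is an equality, with

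$$\gamma=\int f_\theta^\beta\Big/\int f^\beta. \tag{2}$$

For a peak and a background of equal mass, and $\gamma\le1$, this is the persistence of the peak to within a factor of two.

We now specify the tempering chain that matches this bound. Put $h=\ln(\Lambda/w)$ and

$$\beta_k=\Big(1+\frac1{M+h}\Big)^{k-N},\qquad k=0,\dots,N, \tag{3}$$

where $N$ is the least nonnegative integer with $\beta_0\le1/(h+M\kappa R^2)$. At level $k$, use the Metropolis kernel with proposal $N(z,(\beta_k\kappa M)^{-1}I)$. The next three theorems are proven in the Appendix.

**Theorem 3.2.**

*(a) Let $J\ge2$, $w\le1/3$ and $R\ge4M\sqrt{\ln(e\kappa)}$. If a sampler makes at most $q$ queries and has error at most $1/4$ on every target in $\mathscr C(B,J,R,w)$, then*

$$q+1\ge c\Lambda.$$

*This holds even if queries return exact derivatives of all orders.*

*(b) For all parameter values and every target in $\mathscr C(B,J,R,w)$, the chain above, if balanced, satisfies*

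$$\mathbf{Gap}(P_{st})\ge\frac{c}{\Lambda\,\kappa MJ^3(N+1)^3}$$

*under either* **ST1** *or* **ST2**. *Including the estimation of the normalizing constants, it gives a sampler with error $\epsilon$ that uses at most*

$$\Lambda\cdot\mathrm{poly}\big(M,\kappa,J,\ln R,\ln(1/w),\ln(1/\epsilon)\big)$$

*evaluations of $F$ and operations on real numbers.*

Both bounds contain the first power of $\Lambda$. In particular:

**Corollary 3.1.** *Consider a sequence of classes satisfying the assumptions of Theorem 3.2(a), with $\kappa$, $J$, $\ln R$ and $\ln(1/w)$ polynomially bounded in $M$. A sampler with error $1/4$ and polynomially many queries exists if and only if $\Lambda$ is polynomially bounded. Whenever one exists, simulated tempering is one. For $B=\kappa I$ the condition is $\kappa=1+O(\ln M/M)$.*

A query bound leaves open the possibility that a sampler could do better by inspecting the formula for the density. The next result addresses this.

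**Theorem 3.3.** *Fix a rational $\kappa>1$, and consider targets in $\mathscr C(\kappa I,2,2\sqrt M,1/3)$ given by programs, so that $\Lambda=\kappa^{M/2}$.*

*(a) If these targets can be sampled in polynomial time, then $\mathrm{NP}=\mathrm{RP}$.*

*(b) For every $\delta\in(0,1)$ there is a $\kappa_0$ such that, if $\kappa\ge\kappa_0$, sampling them in time $\Lambda^{1-\delta}$ times a polynomial would contradict the randomized strong exponential time hypothesis.*

The classes increase with $\kappa$, so part (a) holds for every real $\kappa>1$.

These results concern the worst target in a class. We turn to a single target, known up to a rotation. Fix an integer $r$, a radius $\rho$, and a continuous function $v$ on

$$\mathscr K=\{(x,s)\in\mathbb R^r\times\mathbb R:\ |x|^2\le s\le\rho^2\}.$$

For an unknown $r\times M$ matrix $U$ with orthonormal rows, let

$$F_U(z)=\exp\{M\,v(Uz,|z|^2)\},\qquad |z|\le\rho. \tag{4}$$

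Spherical mean-field models have this form. So do mixtures of a fixed number of spherical normals with fixed weights and variances and a fixed configuration of means at scale $\sqrt M$, after rescaling and truncation and up to a bounded factor.

Call $(x,s)$ *dominant* if it maximizes

$$\varphi(x,s)=v(x,s)+\tfrac12\ln(s-|x|^2)$$

over $\mathscr K$. Under the target, $(Uz,|z|^2)$ concentrates near the dominant points.

For $a\in[0,1)$, call a linear subspace $S\subset\mathbb R^r$ *$a$-closed* if

$$v(x+y,s)=v(x,s)\quad\text{whenever }(x,s)\in\mathscr K,\ x\in S,\ y\perp S,\ |y|^2\le a^2(s-|x|^2).$$

Informally, a sampler that knows the directions in $S$ learns nothing more until it guesses a direction having correlation greater than $a$ with the remaining ones.

Let $a^*$ be the supremum of those $a$ for which there are an $a$-closed subspace $S$ and a dominant point $(x,s)$ with $x\notin S$. Put $a^*=0$ if there is no such $a$. Appendix A.4 shows that $a^*<1$. Define

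$$\Gamma(v)=-\tfrac12\ln(1-a^{*2}).$$

**Theorem 3.4.** *For value queries, the exponential rate of the cost of sampling (4) is $\Gamma(v)$, in the following sense.*

*(a) For every $\lambda>\Gamma(v)$ there are a $\delta>0$ and a sampler which, for large $M$, makes at most $e^{\lambda M}$ queries and has error at most $e^{-\delta M}$. This holds for every $U$, and for every target $F$ on the ball with $|\ln F-\ln F_U|\le\delta M$.*

*(b) For $0\le\lambda<\Gamma(v)$, no sampler making $e^{\lambda M}$ queries has exponentially small error on $F_U$ for all $U$. If every neighborhood of every dominant point has probability at least $p-o(1)$, then the worst-case error is at least $p-o(1)$.*

## 4 Examples

### 4.1 A Threshold for Two Normal Peaks with Unequal Variances

Let $\sigma_1>\sigma_2$ and $|u|=\Delta\sqrt M$, with the direction of $u$ unknown. Consider

$$F(z)=\max\{N_M(z;0,\sigma_1^2I),\ N_M(z;u,\sigma_2^2I)\},$$

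where $N_M$ denotes the normal density. This is within a factor of two of the equal mixture. The means used in [17] correspond to $\Delta=2$. Put

$$t=\frac{\sigma_2}{\sigma_1},\qquad \chi=\frac{2\sigma_2^2\ln(1/t)}{\Delta^2}.$$

**The exact exponent.** Rescale $z$ by $\sqrt M$, and restrict to a ball with $\rho^2>\max\{\sigma_1^2,\ \Delta^2+\sigma_2^2,\ \Delta^2/(1-t^2)\}$. Up to a constant multiple we obtain (4), with $r=1$ and $v=\max\{v_1,v_2\}$, where

$$v_1=-\ln\sigma_1-\frac s{2\sigma_1^2},\qquad v_2-v_1=-\frac{(1-t^2)s-2\Delta x+\Delta^2(1-\chi)}{2\sigma_2^2}. \tag{5}$$

The dominant points are $(0,\sigma_1^2)$ and $(\Delta,\Delta^2+\sigma_2^2)$, each with limiting probability $1/2$. Only the subspace $S=\{0\}$ misses one of them.

Since $v_2$ is strictly increasing in $x$, this subspace is $a$-closed for $a>0$ exactly when $v_2\le v_1$ at $x=a\sqrt s$ for all $s$. By (5), this means $a^2\le(1-t^2)(1-\chi)$. Therefore

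$$\Gamma=-\tfrac12\ln\big(t^2+(1-t^2)\min\{\chi,1\}\big). \tag{6}$$

As $\Delta\to\infty$, $e^{\Gamma}$ tends to $\sigma_1/\sigma_2$. This is the rate at which the high-temperature persistence computed in [17] decays.

**The two regimes.** Return to the unscaled target on $\mathbb R^M$. If $\chi<1$ and the parameters are rational, sampling from a program is NP-hard under randomized reductions; see Appendix A.3.

If $\chi>1$, then by (5) the narrow peak is the larger one on a ball about the origin whose radius is of order $\sqrt M$. For large $M$ and each coordinate vector $e_i$,

$$\ln F(e_i)-\ln F(0)=(u_i-\tfrac12)/\sigma_2^2.$$

Thus $M+1$ queries determine $u$, after which rejection from the mixture samples $F$ exactly. The values $\sigma_1=6$, $\sigma_2=5$, $\Delta=2$ used for Figure 1 of [17] give $\chi\approx2.28$.

**Tempering is torpidly mixing in both regimes.** Use any symmetric proposal with steps of length at most 1. By Corollary 3.2 of [17], parallel tempering and **ST1** are torpidly mixing for all choices of temperatures if some set $A$ has exponentially small conductance uniformly over $\beta\ge\beta^{**}$, and exponentially small persistence uniformly over $\beta<\beta^{**}$. The conductance is the stationary flow out of $A$ divided by $\pi_\beta[A]\pi_\beta[A^c]$.

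The density $\pi_\beta$ is within a factor of two of $W_1p_{1\beta}+W_2p_{2\beta}$. Here $p_{j\beta}$ is the $j$th normal with its covariance divided by $\beta$, and $W_2/W_1=t^{M(1-\beta)}$. Fix $\sigma\in(\sigma_2,\sigma_1)$. Let $A$ and $A^-$ be the balls about $u$ of radii $\sigma\sqrt M$ and $\sigma\sqrt M-1$.

A spherical normal gives a ball the most mass when the two are concentric. Chi-square tail bounds therefore give $b>0$ and $\beta'<1$ such that, for large $M$,

$$p_{1\beta}[A]\le e^{-bM}\quad(\beta\le1),\qquad p_{2\beta}[A^-]\ge1-e^{-bM}\quad(\beta'\le\beta\le1).$$

Choose $\beta^{**}\in[\beta',1)$ with $t^{1-\beta^{**}}\ge e^{-b/2}$. For $\beta\ge\beta^{**}$, the flow out of $A$ is at most $\pi_\beta[A\setminus A^-]\le4e^{-bM}$, while $\pi_\beta[A]\pi_\beta[A^c]\ge ce^{-bM/2}$. For $\beta<\beta^{**}$ we have $\pi_\beta[A]\le2(e^{-bM}+t^{M(1-\beta^{**})})$, while $\pi[A]\ge c$. Both conditions hold.

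### 4.2 Low Persistence at Intermediate Temperatures

On $\{0,1\}^M$, let $f$ be the product Bernoulli$(p)$ distribution. Let $f_u$ be the product Bernoulli$(p')$ distribution translated by $u$ modulo 2, where $0<p'<p<1/2$. Take $F_u=\max\{f,f_u\}$ and $\tau=1$.

Tempering replaces $p$ by $p_\beta=p^\beta/(p^\beta+(1-p)^\beta)$, and $p'_\beta<p_\beta<1/2$. Draw the coordinates of $u$ independently with mean $(p_\beta-p'_\beta)/(1-2p'_\beta)$. The average tempered peak is then the tempered background, so (1) holds with

$$\gamma_\beta=\left(\frac{p'^\beta+(1-p')^\beta}{p^\beta+(1-p)^\beta}\right)^M.$$

The overlap $\sum_z\min\{f,f_u\}\le\sum_z\sqrt{ff_u}$ is exponentially small, uniformly in $u$. Hence $A_u$ has probability tending to $1/2$ under the target. By Theorem 3.1, a sampler with error $1/4$ for all $u$ must have $q+1\ge1/(5\min_\beta\gamma_\beta)$ for large $M$.

Here $\gamma_0=\gamma_1=1$, and $\gamma_\beta$ is exponentially small in between. Persistence that is low only at intermediate temperatures can therefore obstruct every sampler.

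## 5 Interpretation of the Bounds

It may seem odd that a quantity defined through $\pi^\beta$ should constrain algorithms that never use a temperature. The reason is that $\beta$ has two roles. For tempering it is an inverse temperature. In Theorem 3.1 it is the parameter of a Chernoff bound on the probability that a query sees the peak. When the uncertainty in the location exactly accounts for the difference in width between peak and background, that bound is the same at every point and equals (2).

The upper bound has a thermodynamic reading. The relative weight of two components changes with temperature at a rate governed by the difference between their entropies. The curvature bounds confine this difference to at most $\ln\Lambda$ at every temperature, and $\Lambda$ is the price that tempering pays.

The lower bound also applies to convergence diagnostics. In the proof of Theorem 3.2(a), any procedure making $q$ evaluations receives the same answers from a single normal density and from a target with nearly half of its mass in a hidden peak, except with probability $O(q/\Lambda)$. The warning in [17] about standard diagnostics thus extends to every diagnostic based on evaluations of the density and its derivatives.

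## 6 Conclusion

For mixtures of smooth, strongly log-concave densities with sufficiently uncertain locations, persistence measures the worst-case difficulty of the sampling problem itself. No sampler improves on the query cost of simulated tempering by more than a polynomial factor. For a given arrangement of peaks the conclusion can be false, and within the family (4) the correct rate is $\Gamma(v)$.

Three limitations remain. Our upper bound is for simulated tempering, and we do not prove it for parallel tempering. The hard targets in Theorem 3.2(a) differ from normal mixtures by an inverse-polynomial relative amount, so we claim nothing about exact normal mixtures evaluated exactly. Finally, for targets given by programs, the exponent is shown to be sharp only as $\kappa\to\infty$.

## Appendix A: Proofs of the Bounds

### A.1 The Query Lower Bound

Put

$$B_0=I+\frac{B-I}{2\kappa M},\qquad G=B-B_0,\qquad \Lambda_0=\Big(\frac{\det B}{\det B_0}\Big)^{1/2}.$$

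Then $0\preceq G\preceq B-I$ and $e^{-1/4}\Lambda\le\Lambda_0\le\Lambda$. Let $f$ and $f_u$ be the densities of $N(0,B_0^{-1})$ and $N(u,B^{-1})$, and let

$$\ell_u(z)=\ln\frac{f_u(z)}{f(z)}=\ln\Lambda_0+\tfrac12|z|_{B_0}^2-\tfrac12|z-u|_B^2.$$

We first show that the wide component can absorb the tail of the narrow one exactly, without leaving the class.

**Lemma A.1.** *There is an absolute rational constant $c_0\in(0,1/10]$ with the following property. Suppose that $\sup\ell_u\le L$ with $L\ge1$. Put $\tau=c_0(\kappa ML)^{-2}$ and $A_u=\{\ell_u\ge\ln\tau\}$. Then there is a smooth $F_u$, equal to $f$ outside $A_u$, whose normalization $\pi_u$ lies in $\mathscr C(B,2,\max\{2,|u|\},1/3)$ and satisfies $\pi_u[A_u]\ge0.45$.*

*Proof.* Fix a smooth, polynomial-time computable function $\zeta:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Set

$$\hat f=f\cdot\big(1-e^{\ell_u}\zeta(\ell_u-\ln\tau)\big),\qquad F_u=\hat f+f_u.$$

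Then $F_u=f$ outside $A_u$, and $f/2\le(1-e\tau)f\le\hat f\le f$. Hence both mixture weights are at least $1/3$, and the mode of $\hat f$ satisfies $|z|^2\le2\ln2$. Since $f_u[A_u^c]\le\tau$ and $\int F_u\le2$, we have $\pi_u[A_u]\ge0.45$.

It remains to check the curvature of $\hat f$. Write $-\ln\hat f=-\ln f+\Psi(\ell_u)$, where $\Psi(t)=-\ln(1-e^t\zeta(t-\ln\tau))$. The derivatives $\Psi'$ and $\Psi''$ vanish for $t>1+\ln\tau$, and are at most $Ce^t$ in absolute value otherwise.

The function $\ell_u$ is quadratic with Hessian $-G$ and is bounded above, so it equals $\sup\ell_u-\frac12|z-z^*|_G^2$ for some $z^*$. By the Cauchy–Schwarz inequality, $\nabla\ell_u\nabla\ell_u^T\preceq2(L-\ell_u)G$. Therefore

$$\pm\nabla^2\Psi(\ell_u)\preceq C\sup_{t\le1+\ln\tau}e^t\big(2(L-t)+1\big)\,G\preceq CL\sqrt\tau\,G.$$

For small $c_0$ the right side is at most $(B-I)/(2\kappa M)$. Adding $B_0$ gives $I\preceq-\nabla^2\ln\hat f\preceq B$. □

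To prove Theorem 3.2(a), put $\beta=1/(M\ln(e\kappa))$ and

$$u=\beta^{-1/2}(B_0^{-1}-B^{-1})^{1/2}\xi,\qquad \xi\sim N(0,I).$$

The average of $N(u,(\beta B)^{-1})$ over $u$ is $N(0,(\beta B_0)^{-1})$. By (2), condition (1) holds with $\gamma=\Lambda_0^{\beta-1}$. Since $\beta\ln\Lambda\le1/2$, we have $\gamma\le C/\Lambda$.

Maximizing coordinatewise in an eigenbasis of $B$ gives $\sup\ell_u\le\ln\Lambda_0+|\xi|^2/(2\beta)$. Also $|u|^2\le|\xi|^2/\beta$. The event $|\xi|^2\le10M$ has probability at least $0.9$. On this event $|u|\le R$, and Lemma A.1 applies with $L=6M/\beta$. Off this event, put $F_u=f$.

With this $L$ we have $\ln(1/\tau)\le CM\ln(e\kappa)$, so $\tau^{-\beta}\le C$. A sampler with error $1/4$ on the class returns a point of $A_u$ with probability at least $0.9\,(0.45-0.25)$. Theorem 3.1 bounds this probability by $C(q+1)/\Lambda$. □

### A.2 The Spectral Gap Bound

Multiplying $F$ by a constant does not affect the algorithm. Write $F=\sum_jf_j$ with $f_j\propto w_jp_j$, scaled so that $\max_j\sup f_j=1$. The curvature bounds give $(2\pi)^{-M/2}\le\sup p_j\le\Lambda(2\pi)^{-M/2}$, and so

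$$e^{-h}\le\sup f_j\le1.$$

Put $Y_j(\beta)=\int f_j^\beta$, so that $W_j=Y_j/\sum_iY_i$.

**Lemma A.2.** *For $0<\beta\le\beta'$ and every $j$, we have $W_j(\beta')\le J\Lambda\,W_j(\beta)$.*

*Proof.* Let $\mathrm{Ent}_j(\beta)$ be the differential entropy of $f_j^\beta/Y_j(\beta)$. We claim that

$$\frac M2\ln\frac{2\pi e}\beta-\ln\Lambda\le\mathrm{Ent}_j(\beta)\le\frac M2\ln\frac{2\pi e}\beta. \tag{7}$$

Let $z_j$ be the mode. Integration by parts and strong convexity give

$$M=\beta\, E\langle-\nabla\ln f_j(z),\,z-z_j\rangle\ge\beta\, E|z-z_j|^2.$$

The upper bound follows, because the normal distribution maximizes entropy for a given second moment.

For the lower bound, consider $B^{1/2}z$, whose entropy is $\mathrm{Ent}_j(\beta)+\ln\Lambda$. Its negative log-density has Hessian at most $\beta I$. Its Fisher information $\mathscr I$, which is the expected trace of that Hessian, is therefore at most $\beta M$. Stam's inequality [3] states that the entropy is at least $\frac M2\ln(2\pi eM/\mathscr I)$. This proves (7).

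Direct differentiation gives

$$\frac d{d\beta}\frac{\ln Y_j(\beta)}\beta=-\frac{\mathrm{Ent}_j(\beta)}{\beta^2}.$$

By (7), the function $x=\ln(Y_i/Y_j)$ satisfies $|(x/\beta)'|\le\beta^{-2}\ln\Lambda$. Integrating from $\beta$ to $\beta'$,

$$x(\beta)\le\frac\beta{\beta'}x(\beta')+\ln\Lambda\le\max\{0,x(\beta')\}+\ln\Lambda.$$

Thus $Y_i(\beta)/Y_j(\beta)\le\Lambda/W_j(\beta')$. Summing over $i$ proves the lemma. □

Write $W_{jk}=W_j(\beta_k)$, $p_{jk}=f_j^{\beta_k}/Y_j(\beta_k)$ and $\psi_k=\sum_jW_{jk}p_{jk}$. We need three comparisons.

First, $F^\beta\le\sum_jf_j^\beta\le JF^\beta$ for $\beta\le1$, so

$$\psi_k/J\le\pi_{\beta_k}\le J\psi_k. \tag{8}$$

Second, log-concavity and a dilation about $z_j$ give $Y_j(\beta')\ge e^{-(\beta'-\beta)h}(\beta/\beta')^MY_j(\beta)$ for $\beta\le\beta'$. Using (3) and $f_j\le1$, we get

$$Y_j(\beta_k)\ge Y_j(\beta_{k-1})/e,\qquad p_{jk}\le e\,p_{j,k-1},\qquad \psi_k\le e\,\psi_{k-1}. \tag{9}$$

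Third, the components share a common core at the highest temperature. Let $\nu$ be the centered normal density with precision matrix $\beta_0(1+1/M)B$. We have $f_j\ge\exp\{-h-\frac12|z-z_j|_B^2\}$, and

$$|z-z_j|_B^2\le(1+1/M)|z|_B^2+(M+1)\kappa R^2.$$

By the choice of $\beta_0$, it follows that $f_j^{\beta_0}\ge e^{-3/2}\Lambda^{-1}(2\pi/\beta_0)^{M/2}\nu$. Also $Y_i(\beta_0)\le(2\pi/\beta_0)^{M/2}$ for every $i$. Hence

$$\nu\le5J\Lambda\,W_{j0}\,p_{j0}\qquad\forall j. \tag{10}$$

Now take a real $g\in L_2(\pi_{st})$ and write $g_k=g(\cdot,k)$. Let $m_{jk}$ and $V_{jk}$ be the mean and variance of $g_k$ under $p_{jk}$. Put $m=\int g_0\,\nu$, $D_{j0}=0$, and

$$D_{jk}=\int(g_k-g_{k-1})^2p_{jk}\quad(k\ge1),\qquad \mathscr D=\sum_{j,k}W_{jk}(V_{jk}+D_{jk}).$$

**The Dirichlet form.** Expanding $Q'T'Q'$ and using the holding probabilities gives $\mathscr E_{P_{st}}\ge\frac14(\mathscr E_{T'}+\mathscr E_{Q'})$.

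A Metropolis form with a symmetric proposal depends on its target $\phi$ through $\min\{\phi(x),\phi(y)\}$, which is monotone and superadditive in $\phi$. By (8), the form for $\pi_{\beta_k}$ is thus at least $1/J$ times the $W_{jk}$-weighted sum of the forms for the $p_{jk}$.

By Theorem 1 of [2], if a potential is $\alpha$-strongly convex and $\alpha'$-smooth, then the Metropolis kernel with normal proposal of covariance $(\alpha'M)^{-1}I$ has gap at least $c\alpha/(\alpha'M)$. Applying this to each $p_{jk}$ gives

$$\mathscr E_{T'}(g)\ge\frac c{\kappa MJ(N+1)}\sum_{j,k}W_{jk}V_{jk}.$$

Both schemes propose each adjacent level with probability at least $1/(N+1)$. By (8) and (9),

$$\mathscr E_{Q'}(g)\ge\frac c{N+1}\sum_{k\ge1}\int(g_k-g_{k-1})^2\min\{\omega_k\pi_{\beta_k},\,\omega_{k-1}\pi_{\beta_{k-1}}\}\ge\frac c{J(N+1)^2}\sum_{j,k}W_{jk}D_{jk}.$$

Therefore

$$\mathscr D\le C\kappa MJ(N+1)^2\,\mathscr E_{P_{st}}(g). \tag{11}$$

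**The variance.** By (10) and Jensen's inequality,

$$(m_{j0}-m)^2\le5J\Lambda W_{j0}V_{j0}.$$

For $l\ge1$, adding and subtracting $\int g_{l-1}p_{jl}$ and using (9) gives

$$(m_{jl}-m_{j,l-1})^2\le2D_{jl}+2eV_{j,l-1}.$$

For $1\le l\le k$, Lemma A.2 bounds $W_{jk}$ by both $J\Lambda W_{jl}$ and $J\Lambda W_{j,l-1}$. For the term $m_{j0}-m$ we use only $W_{jk}\le1$. Each increment thus incurs a single factor of $\Lambda$. By the Cauchy–Schwarz inequality,

$$W_{jk}(m_{jk}-m)^2\le11(N+1)J\Lambda\sum_lW_{jl}(V_{jl}+D_{jl}).$$

Using (8) and the balance condition,

$$\mathrm{Var}_{\pi_{st}}(g)\le\frac{4J}{N+1}\sum_{j,k}W_{jk}\big(V_{jk}+(m_{jk}-m)^2\big)\le48J^2(N+1)\Lambda\,\mathscr D.$$

Together with (11), this proves the gap bound. The proof applies equally to the chain on any initial set of levels $0,\dots,k$.

**The sampler.** We estimate the normalizing constants one level at a time, as in [5]. Suppose the chain on levels $0,\dots,k$ is balanced. Start it at level 0 from $\nu$. By (8) and (10), the initial density relative to stationarity is at most $20(N+1)J^2\Lambda$. After $O(\mathbf{Gap}^{-1}\ln(2(N+1)J\Lambda/\epsilon'))$ steps, the chain is within $\epsilon'$ of stationarity.

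A stationary draw is at level $k$ with probability at least $1/(4(N+1))$. Independent runs therefore supply draws from $\pi_{\beta_k}$, up to a coupling error of $\epsilon'$ per run.

The ratio $Z(\beta_{k+1})/Z(\beta_k)$ is the mean of $F^{\beta_{k+1}-\beta_k}$ under $\pi_{\beta_k}$. This variable lies in $[0,J]$. Its mean is at least $1/(eJ)$, by (9) and $Z\le\sum_jY_j\le JZ$. By Hoeffding's inequality, $O(J^4N^2\ln(2N/\epsilon))$ draws estimate the ratio to relative error $1/(2N)$, except with probability $\epsilon/(4N)$. The accumulated errors are then within a factor of two, so the next chain is balanced.

Finally, return a draw at level $N$. Except with probability $\epsilon/4$, a number of runs polynomial in $J$, $N$ and $\ln(1/\epsilon)$ supplies all the draws required. Choose $\epsilon'$ so that the coupling errors sum to at most $\epsilon/4$. Since $N$ and $\ln\Lambda$ are polynomial in the stated parameters, Theorem 3.2(b) follows. □

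### A.3 Computational Hardness

We use two published results.

First, by [15], adding random linear equations over $\mathbb F_2$ to a satisfiable formula in $n$ variables leaves exactly one solution with probability at least $c/n$. No variables are added, and the resulting predicate can be checked in polynomial time.

Second, by [7], there are binary codes with polynomial-time encoding and list decoding up to the Zyablov radius. We need two consequences, each for all large lengths $M$:

* For every $\eta<1/2$, there are such codes of positive rate that are list decodable from $\eta M$ errors.
* For every rate below 1, there are such codes that are list decodable from $\eta M$ errors, for some $\eta>0$.

**The reduction.** Suppose we have a polynomial-time map $x\mapsto u(x)$ on $\{0,1\}^n$. Suppose also that a polynomial-time decoder, given any point within distance 1 of $A_{u(x)}$, returns a list containing $x$.

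Given a predicate on $\{0,1\}^n$, form the following program. On input $z$, it decodes $z$ and checks each member of the list. If it finds a solution $x$, it evaluates $\ln F_{u(x)}(z)$. Otherwise it evaluates $\ln f(z)$.

If $x$ is the unique solution, this program evaluates $\ln F_{u(x)}$ at *every* point, since $F_{u(x)}=f$ outside $A_{u(x)}$. The output of the sampler is within distance 1 of $A_{u(x)}$ with probability at least $0.45-0.25$, and decoding it then reveals $x$. We stop the sampler at its time bound and verify any proposed solution. Thus $O(n)$ calls decide satisfiability with one-sided error.

It remains to construct the map and the decoder. Here $B=\kappa I$ and $B_0=\alpha I$, with $\alpha=1+(\kappa-1)/(2\kappa M)$. For $|u|\le2\sqrt M$,

$$\sup\ell_u=\ln\Lambda_0+\frac{\alpha\kappa|u|^2}{2(\kappa-\alpha)}=O(M),$$

with a constant depending on $\kappa$. Apply Lemma A.1 with a common integer $L=O(M)$, so that $\ln(1/\tau)=O(\ln M)$. For large $M$,

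$$z\in A_u\ \Longrightarrow\ \kappa|z-u|^2\le\alpha|z|^2+M(1+\ln\kappa). \tag{12}$$

**Part (a).** Let $u=2y$, where $y\in\{-1,1\}^M$ is the codeword of $x$. By (12) and $1+\ln\kappa\le\kappa$, every $z\in A_u$ satisfies

$$(1-\alpha/\kappa)|z|^2+3M\le4\langle z,y\rangle.$$

Hence $|z|\ge\frac34\sqrt M$ and $\langle z,y\rangle\ge\sqrt{\frac38(1-1/\kappa)}\,|z|\sqrt M$. Put $a=\frac12\sqrt{1-1/\kappa}$. For large $M$, every point within distance 1 of $A_u$ is nonzero and satisfies

$$\langle z,y\rangle\ge a|z|\sqrt M. \tag{13}$$

We reduce (13) to binary list decoding. Scale $z$ so that $|z|^2=M$, and let $\tilde z_i$ be $az_i/2$ truncated to $[-1,1]$. Since $\sum_{|z_i|>2/a}|z_i|\le aM/2$, we have $\langle\tilde z,y\rangle\ge a^2M/4$.

Now $\tilde z_i$ is the mean of $\mathrm{sign}(\tilde z_i-t)$ for $t$ uniform on $(-1,1)$. So one of the at most $M+1$ words obtained by thresholding the coordinates of $z$ differs from $y$ in at most $(\frac12-\frac{a^2}8)M$ places. The decoder list decodes all of these words. The code has positive rate, so $M=O(n)$, and part (a) follows.

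The same decoder proves the claim in Section 4.1. There we take $u=\Delta y$, let $f$ be the wide normal, and let $A_u$ be the set where the narrow normal is at least as large. This set has probability tending to $1/2$. When $\chi<1$, (5) shows that each of its points has $|z|\ge\frac12\Delta(1-\chi)\sqrt M$ and satisfies (13) with $a=\sqrt{(1-t^2)(1-\chi)}$. Halving $a$ covers the points within distance 1.

**Part (b).** Take a code of rate at least $1-\delta/3$ that is list decodable from $\eta M$ errors. Let $m$ be the largest integer with

$$4^m\le\frac{\eta\kappa}{12(4+\ln\kappa)}.$$

Choose $\kappa_0\ge6$ so that $m\ge(1-\delta/3)\frac12\log_2\kappa$ for all $\kappa\ge\kappa_0$.

Split a string of $n=m\lfloor(1-\delta/3)M\rfloor$ bits into $m$ parts, and encode each part. Let $u_i\in[0,1)$ be the number whose $m$ binary digits are the $i$th symbols of the $m$ codewords.

Since $|u|^2\le M$ and $\alpha\le3/2$, inserting $|z|^2\le2|z-u|^2+2M$ into (12) gives $|z-u|^2\le2M(4+\ln\kappa)/\kappa$ on $A_u$. For large $M$, the same bound with 3 in place of 2 holds within distance 1 of $A_u$.

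Round each coordinate of such a point to the nearest multiple of $2^{-m}$ in $[0,1)$. The result differs from $u$ in at most $4^{m+1}|z-u|^2\le\eta M$ coordinates. List decoding each of the $m$ digits gives a list of polynomial size containing $x$, because $m$ is constant.

Finally, $n\ge(1-2\delta/3)\log_2\Lambda-m$. Hence $\Lambda^{1-\delta}=O(2^{(1-\delta')n})$ for some $\delta'>0$. Any formula can be padded to such a value of $n$ with at most $m$ extra variables. This proves Theorem 3.3. □

### A.4 The Exact Exponent

In this section constants may depend on $v$ and $\lambda$. Let $\varphi^*=\max\varphi$, and let $\Omega_M$ be the area of the unit sphere in $\mathbb R^M$. For bounded $d$ we have $\Omega_{M-d}=e^{o(M)}\Omega_M$.

Under Lebesgue measure, $(Uz,|z|^2)$ has density $\frac12\Omega_{M-r}(s-|x|^2)^{(M-r-2)/2}$. Laplace's method therefore gives three facts:

* $\int F_U=\Omega_Me^{M\varphi^*+o(M)}$.
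* Each neighborhood of a dominant point has probability $e^{-o(M)}$.
* The complement of a neighborhood of the set of dominant points has exponentially small probability.

The set of dominant points is compact, and $s-|x|^2$ is bounded below on it.

**Part (b).** Let $S$ be $a$-closed, and let $(x^*,s^*)$ be dominant with $x^*\notin S$. Write $P_S$ for orthogonal projection onto $S$, and put

$$E=\{(x,s)\in\mathscr K:\ |x-P_Sx|^2>a^2(s-|P_Sx|^2)\}.$$

Then $(x^*,s^*)\in E$. Otherwise $v(P_Sx^*,s^*)=v(x^*,s^*)$, and replacing $x^*$ by $P_Sx^*$ would increase $\varphi$. Membership in $E$ implies $s^*-|x^*|^2<(1-a^2)\rho^2$, which shows that $a^*<1$.

Given $\lambda<\Gamma(v)$, choose such $S$ and $a$ with $-\frac12\ln(1-a^2)>\lambda$. Use an orthonormal basis of $\mathbb R^r$ adapted to $S$. Fix the rows of $U$ belonging to $S$, and choose the other rows uniformly subject to orthonormality.

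Outside $E$ we have $F_U(z)=\exp\{Mv(P_SUz,|z|^2)\}$, which does not depend on the random rows. For a fixed $z$, the probability that $(Uz,|z|^2)\in E$ is at most the probability that a $\mathrm{Beta}\big(\frac{r-\dim S}2,\frac{M-r}2\big)$ variable exceeds $a^2$. This is $(1-a^2)^{M/2}e^{o(M)}$.

As in the proof of Theorem 3.1, a sampler making $e^{\lambda M}$ queries returns a point corresponding to $E$ with exponentially small probability, on average over $U$. But $E$ is a neighborhood of a dominant point. Both assertions follow.

**Part (a).** Choose $a\in(a^*,1)$ and $\lambda'$ with $-\frac12\ln(1-a^2)<\lambda'<\lambda$. For an $r\times r$ matrix $0\preceq H\preceq I$, define

$$\mathrm{def}(H)=\max\Big\{\big|v(H^{1/2}x+(I-H)^{1/2}y,\,s)-v(H^{1/2}x,\,s)\big|:\ |x|^2+\frac{|y|^2}{a^2}\le s\le\rho^2\Big\}.$$

The arguments of $v$ lie in $\mathscr K$, and $\mathrm{def}$ is continuous in $H$.

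**Lemma A.3.** *If $\mathrm{def}(H)=0$, then $Hx^*=x^*$ for every dominant point $(x^*,s^*)$.*

*Proof.* Let $S=\ker(I-H)$. Since $a>a^*$, it suffices to show that $S$ is $a$-closed. Fix $x_0\in S$ and $s\le\rho^2$ with $s'=s-|x_0|^2>0$.

On $S^\perp$ the matrix $I-H$ is invertible. A small change in $H^{1/2}x$, for $x\in S^\perp$, can therefore be written as $(I-H)^{1/2}y$ with $y$ small. Hence $x\mapsto v(x_0+H^{1/2}x,s)$ is locally constant on $\{x\in S^\perp:|x|^2<s'\}$. It is thus constant on the closure of this ball.

Using $\mathrm{def}(H)=0$ once more, we get $v(x_0+y',s)=v(x_0,s)$ for every

$$y'=H^{1/2}x+(I-H)^{1/2}y,\qquad x,y\in S^\perp,\quad |x|^2+|y|^2/a^2\le s'.$$

These points fill the image, under $(H+a^2(I-H))^{1/2}$, of the ball of radius $\sqrt{s'}$ in $S^\perp$. Since $H+a^2(I-H)\succeq a^2I$, the image contains the ball of radius $a\sqrt{s'}$. □

We now fix the constants. When $(Uz,|z|^2)=(x,s)$, we have $|z-U^Tx^*|^2=s-2\langle x,x^*\rangle+|x^*|^2$. So there are an $\epsilon>0$ and a neighborhood $\mathscr N$ of the dominant set with the following property. Whenever $(Uz,|z|^2)\in\mathscr N$, some dominant point $(x^*,s^*)$ satisfies

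$$v(Uz,|z|^2)+\ln\big(|z-U^Tx^*|+\epsilon\big)\le\varphi^*+\lambda/4. \tag{14}$$

Under $F_U$, the complement of $\mathscr N$ has probability at most $e^{-\delta_1M}$ for some $\delta_1>0$ and all large $M$. By Lemma A.3 and compactness, there is an $\eta>0$ such that

$$\mathrm{def}(H)\le2\eta\ \Longrightarrow\ |(I-H)^{1/2}x^*|\le\epsilon\ \text{ for every dominant point.} \tag{15}$$

Put $\delta=\min\{\eta/4,\ \lambda/8,\ \delta_1/4\}$.

*The search.* The sampler maintains a subspace $K\subset\mathbb R^M$, initially $\{0\}$, and repeats the following round.

1. Draw $\lceil e^{\lambda'M}\rceil$ independent uniform unit vectors $\xi\in K^\perp$.
2. Take a net, of small fixed mesh, of the set of pairs $(z_0,t)$ with $z_0\in K$, $t\ge0$ and $|z_0|^2+t^2\le\rho^2$. Evaluate $M^{-1}\ln F(z_0+t\xi)$ for each net point and each $\xi$.
3. If two vectors $\xi,\xi'$ give values differing by more than $\eta$ at the same net point, add one such pair to $K$ and begin a new round. Otherwise stop.

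Let $H=UP_KU^T$. When a pair is added, the corresponding values of $v$ differ by more than $\eta-2\delta\ge\eta/2$. By uniform continuity, $\max\{|U\xi|,|U\xi'|\}\ge\eta'$ for a constant $\eta'>0$. The trace of $H$ thus increases by at least $\eta'^2$, and it never exceeds $r$. The number of rounds, the dimension $d$ of $K$, and the sizes of the nets are therefore bounded. The search uses $O(e^{\lambda'M})$ queries.

By polar decomposition, $U\xi=(I-H)^{1/2}Y$, where $Y$ consists of $r$ orthonormal coordinates of $\xi$. The density of $Y$ is proportional to $(1-|y|^2)^{(M-d-r-2)/2}$. Since $\lambda'>-\frac12\ln(1-a^2)$, the values of $Y$ in every round form a net of $\{|y|\le a\}$ of any prescribed fixed mesh, except with doubly exponentially small probability. Assume that they do.

Take $(x,y,s)$ as in the definition of $\mathrm{def}(H)$. There is a $z_0\in K$ with $Uz_0=H^{1/2}x$ and $|z_0|\le|x|$. Put $t=(s-|z_0|^2)^{1/2}$, so that $|y|\le at$. The last round tested a net point close to $(z_0,t)$, with one vector for which $tY$ is close to $y$ and another for which $tY$ is close to $0$. The two values of $v$ differed by at most $\eta+2\delta\le3\eta/2$.

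For sufficiently fine meshes, uniform continuity now gives $\mathrm{def}(H)\le2\eta$. By (15), every dominant point satisfies

$$|P_{K^\perp}U^Tx^*|=|(I-H)^{1/2}x^*|\le\epsilon. \tag{16}$$

*The sample.* On the ball, define

$$\bar F(z)=e^{M(\varphi^*+\lambda/2)}\,|P_{K^\perp}z|^{-(M-d-1)}.$$

To draw from the density proportional to $\bar F$, choose $(z_0,t)$ uniformly from the set in step 2, choose $\xi$ uniformly on the unit sphere of $K^\perp$, and take $z=z_0+t\xi$. This also shows that $\int\bar F=\Omega_Me^{M(\varphi^*+\lambda/2)+o(M)}$.

Accept $z$ with probability $\min\{1,F(z)/\bar F(z)\}$. An accepted point has density proportional to $\min\{F,\bar F\}$.

By (16), $|P_{K^\perp}z|\le|z-U^Tx^*|+\epsilon$. Together with (14) and $\delta\le\lambda/8$, this gives $F\le\bar F$ whenever $(Uz,|z|^2)\in\mathscr N$, for large $M$. The law of an accepted point therefore differs from $\pi$ by at most the $\pi$-probability of the complement of $\mathscr N$. That probability is at most $e^{2\delta M-\delta_1M}\le e^{-2\delta M}$.

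The acceptance probability is at least $e^{-M(\lambda/2+\delta)-o(M)}$. Hence $\lceil e^{3\lambda M/4}\rceil$ proposals produce an acceptance, except with doubly exponentially small probability. For large $M$, the total number of queries is at most $e^{\lambda M}$ and the total error is at most $e^{-\delta M}$. This proves Theorem 3.4. □
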